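\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\C}{\mathbb{C}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\xhat}{\widehat{x}}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\Bad}{Bad}
\DeclareMathOperator{\core}{core}
\DeclareMathOperator{\re}{Re}

\title{Robust Compressed Sensing MRI at the Gaussian Rate\\ with an Optimal Number of Masks}
\author{Claude}
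\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jalal, Arvinte, Daras, Price, Dimakis and Tamir (2021) proved that posterior sampling tolerates a badly mismatched prior. If the prior has a component of mass $1-\alpha$ near the true distribution $\mu$, then $O(k)$ Gaussian measurements suffice, where $k$ is $\log\frac1{1-\alpha}$ plus the log covering number of $\mu$. However, MRI measures Fourier coefficients, and for these the statement is false. In this paper we prove that $O(k)$ samples of multi-coil k-space suffice once the image is modulated by $O(\log R)$ random sign masks, where $R$ is the acceleration factor. The priors are arbitrary, and the sample count has no coherence or logarithmic factor. For images with $N$ pixels, we show that $\Theta(\min\{k,\log(N/k)\})$ masks are necessary and sufficient for this rate. We also show that $O(\log\frac1{1-\alpha})$ extra samples give robustness to any measurement process that works with the correct prior.
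\end{abstract}

\section{Introduction}

Generative models can replace sparsity as the prior in compressed sensing~\cite{bora}. In medical imaging the model is often trained on one anatomy and used on another, so a useful guarantee has to allow the prior to be wrong.

Jalal et al.~\cite{robust} gave such a guarantee for posterior sampling. Suppose that the signal comes from $\mu$, and that the prior $\nu$ has a component of mass $1-\alpha$ close to most of $\mu$. Their main theorem gives recovery up to the noise level from $O(k)$ Gaussian measurements, where
\[
k=1+\log\tfrac1{1-\alpha}+\log\cov(\mu)
\]
and $\cov$ is an approximate covering number. Their second theorem allows any measurement process, but needs $\nu=\mu$. They point out that the two cannot be combined for Fourier measurements, because a Fourier-sparse signal is usually missed altogether.

A standard remedy is to multiply the image by a random mask before it is measured~\cite{haldar,puy}. The published bounds for masked Fourier matrices that we know of lose logarithmic factors in the image size $N$, in the number of samples or in the number of masks. In this paper we show that the Gaussian sample count is attainable, and we determine how many masks it takes. At a fixed acceleration factor, the answer does not grow with the resolution.

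\subsection{Contributions}
\begin{itemize}
\item We prove the robustness theorem of~\cite{robust} for multi-coil Fourier measurements with $O(\log R)$ sign masks (Theorem~\ref{thm:main}). The sample count matches the Gaussian one up to a universal constant, for all priors and all normalized coil sensitivities.
\item We prove that the number of masks is optimal (Theorem~\ref{thm:lower}). With $o(\min\{k,\log(N/k)\})$ masks, a single prior defeats every choice of masks and of $O(k)$ frequencies.
\item We combine the two theorems of~\cite{robust} (Theorem~\ref{thm:any}). If our samples are appended to an arbitrary measurement process, the covering number is replaced by the uncertainty that this process leaves. The result also holds for Gaussian samples, where it can lower the bound of~\cite{robust} by an unbounded factor.
\end{itemize}

\subsection{Related Work}

The analysis of posterior sampling by covering numbers began in~\cite{instance}. The closest work to ours after~\cite{robust} is by Adcock and Huang~\cite{adcock}, who treat subsampled orthogonal transforms. Their sample count is multiplied by a coherence, which equals $N$ for a prior of full support. Rowbottom et al.~\cite{christoffel} optimize the sampling density and replace the coherence by the integral of a Christoffel function, which is again $N$ for such priors. One-bit measurements are studied in~\cite{onebit}. These three papers need $\nu$ to be close to $\mu$ in Wasserstein distance, so they do not cover exponentially small $1-\alpha$.

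Randomly signed Fourier matrices are well studied in dimension reduction~\cite{ailon}. The results of Krahmer and Ward~\cite{kw} and Haviv and Regev~\cite{hr} embed $e^k$ points with one mask and $O(k\log^2k\log N)$ rows. Cherapanamjeri and Nelson~\cite{cn} show that $O(\log^5N)$ Gaussian masks spread the Hadamard spectrum of every vector. No argument that spreads every vector can give our bound: with $o(\log N)$ masks, the cubes in Appendix~\ref{app:lower} have concentrated spectra.

Our proofs borrow several ideas. Bounding a posterior by a test and a prior mass is classical~\cite{ggv}, and validating candidates on separate measurements appears in~\cite{ward}. We split vectors by magnitude as in~\cite{cn}, and spectra by level sets as in~\cite{hr}. Lemma~\ref{lem:drift} is an entropy argument in the style of Marton~\cite{marton}. Our main new tool, Lemma~\ref{lem:count}, counts sets that interact strongly with few frequencies. Its shrinking supersets are in the spirit of the container method~\cite{bms,st}.

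\section{System Model and Algorithm}

\subsection{Multi-coil MRI with Sign Masks}\label{sec:model}

The pixels form an abelian group $\G$ of order $N$, such as a periodic grid, with characters $\chi_\omega$. The coil sensitivities $S_1,\dots,S_{N_c}:\G\to\C$ are arbitrary, subject to the usual normalization $\sum_i|S_i(j)|^2=1$ for all $j$.

Fix a sample budget $M\le N$ and a number of masks $T$, and let $R=N/M$. The masks $\xi_1,\dots,\xi_T\in\{\pm1\}^{\G}$ have independent uniform entries. Each pair $(t,\omega)$ is sampled independently with probability $q=M/(TN)$. Thus $M$ is the expected number of samples \emph{over all masks together}. At a sampled pair, coil $i$ records
\begin{equation}\label{eq:model}
y_{t,\omega,i}=\frac1{\sqrt M}\sum_{j\in\G}\chi_\omega(j)S_i(j)\xi_{tj}x^*_j+w_{t,\omega,i},\qquad w_{t,\omega,i}\sim\cN_c(0,\sigma^2/M),
\end{equation}
with independent noise and $\sigma>0$. We write this as $y=Ax^*+w$. The scaling gives $\E\norm{Au}^2=\norm u^2$ and $\E\norm w^2=N_c\sigma^2$.

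\subsection{Posterior Sampling}

The algorithm is the one analyzed in~\cite{instance,robust}. Given a prior $\nu$ on $\C^N$, it outputs $\xhat$ with law proportional to $\exp(-M\norm{y-Ax}^2/\sigma^2)\,\nu(dx)$. If other measurements are available, it conditions on those too. It does not know $\mu$ or $\alpha$.

\section{Theoretical Results}

\paragraph{Background and Notation.}
We write $\norm\cdot$ for the Euclidean norm, and $c,C$ for positive universal constants. The covering number $\cov_{\eta,\delta}(\mu)$ is the least number of $\eta$-balls whose union has $\mu$-mass at least $1-\delta$~\cite{instance}. We use the divergence of~\cite{robust} in its coupling form.

\begin{definition}
We have $(\delta,\alpha)\text{-}\cW_\infty(\mu,\nu)\le\eps$ if there is a random pair $(x,z)$ with $\norm{x-z}\le\eps$ almost surely, whose marginals $\mu',\nu'$ satisfy $(1-\delta)\mu'\le\mu$ and $(1-\alpha)\nu'\le\nu$.
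\end{definition}

\paragraph{Distributional robustness under Fourier measurements.}
Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\delta,\alpha\in[0,1)$ and $\eps,\eta\ge0$. Let $\mu,\nu$ be distributions on $\C^N$ with $(\delta,\alpha)\text{-}\cW_\infty(\mu,\nu)\le\eps$. Measure $x^*\sim\mu$ by~\eqref{eq:model}, with $\sigma\ge C\eps$ and
\[
M\ge C\Big(1+\log\frac1{1-\alpha}+\log\cov_{\eta,\delta}(\mu)\Big),\qquad T\ge\min\{M,\ C\log(2R)\}.
\]
Then a posterior sample $\xhat$ with respect to $\nu$ satisfies
\[
\Pr\Big[\norm{x^*-\xhat}>C\big(\eta+\sqrt{N_c}\,\sigma\big)\Big]\le2\delta+\frac CN+Ce^{-c\sqrt M},
\]
where the probability is over $x^*,A,w$ and $\xhat$.
\end{theorem}

For one coil and $\eta=\sigma$, the hypothesis, the sample count and the error are those of the Gaussian theorem in~\cite{robust}, up to constants. The term $\sqrt{N_c}\,\sigma$ is the size of the noise.

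\paragraph{Optimality of the number of masks.}
With $M=\Theta(k)$, Theorem~\ref{thm:main} uses $O(\min\{k,\log(N/k)\})$ masks. No design can use fewer, even with complex masks chosen after seeing the prior.

\begin{theorem}\label{thm:lower}
For each $B\ge1$ there is $c_B>0$ such that, for every $\G$, $\sigma>0$ and $k\ge1$, some prior $\nu$ with $\nu(\{0\})=e^{-k}$ has the following property. In~\eqref{eq:model}, take one coil $S_1\equiv1$, any masks with entries in the unit disc, and any $M\le Bk$ pairs $(t,\omega)$. If $1\le T\le c_B\min\{k,\log(N/k)\}$, then for every $y$,
\[
\nu\big(\norm x\ge B\sigma\mid A,y\big)\ge1-e^{-k/2}.
\]
\end{theorem}

Here the point mass $\mu$ at $0$ has covering number one, and it satisfies the hypothesis of Theorem~\ref{thm:main} with $\eps=\delta=0$ and $1-\alpha=e^{-k}$. Appendix~\ref{app:lower} also shows that $\Omega(k)$ samples are needed however many masks are used.

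\paragraph{Robustness under arbitrary measurement processes.}
Suppose that we also observe $y_0\sim\cA(x^*)$, independently of $(A,w)$. The process $\cA$ is any Markov kernel into a standard Borel space. For example, it may be an ordinary unmasked scan.

\begin{definition}
Let $\cov_{\eta,\delta}(\mu\mid\cA)$ be the least $J$ for which there are measurable maps $x_1,\dots,x_J$ with $\Pr_{x^*\sim\mu}[\min_i\norm{x^*-x_i(y_0)}\le\eta]\ge1-\delta$. We call $\cA$ \emph{$(\eps,\Gamma,\gamma)$-stable} if $\Pr[\cA(x)\in E]\le e^\Gamma\Pr[\cA(z)\in E]+\gamma$ for all events $E$ and all $\norm{x-z}\le\eps$.
\end{definition}

\begin{theorem}\label{thm:any}
Let $\mu,\nu,\sigma,T$ be as in Theorem~\ref{thm:main}, and let $\cA$ be $(\eps,\Gamma,\gamma)$-stable with $\Gamma,\gamma\ge0$. If
\[
M\ge C\Big(1+\log\frac1{1-\alpha}+\log\cov_{\eta,\delta}(\mu\mid\cA)+\Gamma\Big),
\]
then $\xhat\sim\nu(\cdot\mid y_0,A,y)$ satisfies the bound of Theorem~\ref{thm:main}, with $\gamma$ added to the failure probability. The same holds for real signals with independent $A_{ij}\sim\cN(0,1/M)$ and $w_i\sim\cN(0,\sigma^2/M)$. In that case $N_c=1$ and the failure probability is at most $2\delta+\gamma+Ce^{-cM}$.
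\end{theorem}

Every process is $(0,0,0)$-stable. So suppose that $\nu\ge(1-\alpha)\mu$, and that some algorithm which knows $\mu$ recovers $x^*$ from $y_0$. Then the conditional covering number is one, and $O(1+\log\frac1{1-\alpha})$ extra samples make posterior sampling with $\nu$ succeed, however complex $\mu$ is. For instance, let $\mu$ be uniform on a $d$-dimensional ball of radius $r\gg\sigma$. Least squares needs $O(d)$ Gaussian measurements, so posterior sampling with $\nu$ needs $O(d+\log\frac1{1-\alpha})$. The bound in~\cite{robust} has $d\log(r/\sigma)$ in place of $d$.

\paragraph{Remark on covering the prior.}
The theorem in~\cite{robust} is stated with the smaller of $\cov_{\sigma,\delta}(\mu)$ and $\cov_{\sigma,\delta}(\nu)$. The second option needs a correction. If $\mu$ is a wide Gaussian and $\nu$ is $\delta\mu$ plus an atom of mass $1-\delta$, then $\cov_{\sigma,\delta}(\nu)=1$, yet $O(\log\frac1\delta)$ measurements cannot suffice. The coupling gives $\cov_{\eta+\eps,2\delta}(\mu)\le\cov_{\eta,(1-\alpha)\delta}(\nu)$. So our theorems hold with this last covering number, and with $4\delta$ in place of $2\delta$.

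\paragraph{Outline of the proof.}
The main task is to show that, under any fixed distribution, only an $e^{-cM}$ fraction of vectors is nearly annihilated by $A$. We split such a vector in two. The first part can be described with $O(\log(RT))$ bits per pixel. Each pixel carries $T$ random signs, so this part cannot be adapted to the masks, and they spread its spectrum. A counting lemma lets us choose the split so that the second part has essentially no tall spectral peaks, whatever the masks are. Random sampling then detects it.

\section{Limitations}

Our model requires sign modulation and the sampling of individual k-space points, which a scanner can only approximate. The constants are large, and we report no experiments. For Fourier measurements, the term $C/N+Ce^{-c\sqrt M}$ is weaker than the Gaussian $e^{-\Omega(M)}$. As in~\cite{robust}, we assume $\sigma\gtrsim\eps$ and an exact posterior sampler, and we do not bound its running time.

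\section{Conclusions}

Masked Fourier measurements make posterior sampling robust to distribution shift at the Gaussian sample count. The number of masks needed is $\Theta(\min\{k,\log(N/k)\})$. It remains open how the best sample count behaves below this threshold, and whether smooth masks can achieve the same guarantee.

\appendix

\section{Appendix: Proofs of Theorems~\ref{thm:main} and~\ref{thm:any}}

Let $\Bad(A)=\{u:\norm{Au}<\norm u/100\}$. Let $c_1\in(0,1)$ be a small universal constant, fixed in Appendix~\ref{app:regular}.

\begin{definition}
A random matrix $A$ is \emph{$\upsilon$-regular} if the following hold.
\begin{itemize}
\item[(R1)] For every $u$, $\Pr[\norm{Au}^2>3\norm u^2]\le\upsilon$.
\item[(R2)] For every distribution $\rho$, with probability at least $1-\upsilon$, the matrix has at most $2MN_c$ rows and $\rho(\Bad(A))\le e^{-c_1M}$.
\end{itemize}
\end{definition}

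A Gaussian matrix is $e^{-cM}$-regular, by $\chi^2$ tail bounds and Markov's inequality. Appendix~\ref{app:regular} proves the Fourier counterpart.

\begin{proposition}\label{prop:regular}
There is a universal $C_0$ such that, if $C_0\le M\le N$ and $T\ge\min\{M,C_0\log(2R)\}$, then the matrix in~\eqref{eq:model} is $(1/N+Ce^{-c\sqrt M})$-regular.
\end{proposition}

Theorem~\ref{thm:main} is the case of Theorem~\ref{thm:any} in which $\cA$ is constant.

\begin{proof}[Proof of Theorem~\ref{thm:any}]
Let $A$ be $\upsilon$-regular, let $r=\eta+\sqrt{N_c}\,\sigma$, and let $x_i=x_i(y_0)$, $i\le J$, attain the conditional covering number. Call $x_i$ \emph{accepted} if $\norm{y-Ax_i}\le3r$.

Let $\rho$ be the law of $z-x_i(y_0)$, where $z\sim\nu$, $y_0\sim\cA(z)$ and $i$ is uniform. Let $\mathcal G$ be the event in (R2) for this $\rho$. Given $A\in\mathcal G$, we have $\norm w^2\le6N_c\sigma^2$ except with probability $e^{-M}$. Define
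\[
F(y_0,A,y)=\one_{\mathcal G}\cdot\nu\big(\{x:\norm{x-x_i}>600r\text{ for some accepted }x_i\}\mid y_0,A,y\big).
\]
Below, a subscript on $\E$ indicates the signal, or the law of the signal, that generates the data.

If $z\sim\nu$ generates the data, a posterior sample has the same joint law with the data as $z$. If $x_i$ is accepted and $\norm w\le3r$, then $\norm{A(z-x_i)}\le6r$. In that case $\norm{z-x_i}>600r$ forces $z-x_i\in\Bad(A)$. Hence
\begin{equation}\label{eq:nu}
(1-\alpha)\,\E_{\nu'}F\le\E_\nu F\le Je^{-c_1M}+e^{-M}.
\end{equation}

Next fix $x,z$ with $\norm{x-z}\le\eps$, and put $V=c_1M/8$. By (R1) and $\sigma\ge C\eps$, we have $M\norm{A(x-z)}^2/\sigma^2\le V$ except with probability $\upsilon$. Given such an $A$, the log-likelihood ratio of $y$ between $x$ and $z$ is normal under $x$, with mean at most $V$ and variance at most $2V$. So it exceeds $2V$ with probability at most $e^{-V/4}$. Restrict to the event that it is at most $2V$, which depends only on $(A,y)$. Change the law of $y_0$ using stability, which extends to $[0,1]$-valued functions by integrating level sets. Then change the law of $y$. This gives
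\[
\E_xF\le\upsilon+e^{-V/4}+\gamma+e^{\Gamma+2V}\,\E_zF.
\]
Average over the coupling, and use~\eqref{eq:nu} and the lower bound on $M$:
\[
\E_\mu F\le\delta+\E_{\mu'}F\le\delta+\gamma+\upsilon+Ce^{-cM}.
\]

Finally let $x^*\sim\mu$. The $x_i$ nearest to $x^*$ is independent of $A$. By (R1) and (R2), except with probability $\delta+2\upsilon+e^{-M}$, the event $\mathcal G$ holds and this $x_i$ is both accepted and within $\eta$ of $x^*$. Therefore $\Pr[\norm{x^*-\xhat}>601r]\le2\delta+\gamma+3\upsilon+Ce^{-cM}$.
\end{proof}

\section{Appendix: Masked Fourier Matrices Are Regular}\label{app:regular}

Let $\phi_j(\omega)=\chi_\omega(j)(S_i(j))_{i\le N_c}$, a unit vector in $\C^{N_c}$. Define
\[
(Ux)_\omega=N^{-1/2}\sum_jx_j\phi_j(\omega),\qquad(Wx)_{t\omega}=T^{-1/2}\big(U(\xi_tx)\big)_\omega,
\]
where $\xi_tx$ is the entrywise product. Both maps are isometries. Their outputs have entries in $\C^{N_c}$. We write $|\cdot|$ for the norm of an entry and $\norm\cdot_\infty$ for the largest such norm. Let $\theta_{t\omega}\in\{0,1\}$ indicate the sampled pairs, so that $Ax=q^{-1/2}\theta Wx$ up to zero rows. Inner products are linear in the second argument.

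Besides the inequalities of Chernoff, Hoeffding, McDiarmid, Paley--Zygmund and Pinsker, we use three published results.
\begin{itemize}
\item \emph{Gaussian correlation}~\cite{royen}. For a centered Gaussian vector $Z$ and closed symmetric convex sets $D_i$, we have $\Pr[Z\in\bigcap_iD_i]\ge\prod_i\Pr[Z\in D_i]$.
\item \emph{Burkholder}~\cite{burk}. Martingale differences $d_i$ in a Hilbert space satisfy $\E|\sum_id_i|^4\le81\,\E(\sum_i|d_i|^2)^2$.
\item \emph{Freedman}~\cite{freedman}. If real martingale differences satisfy $|d_i|\le a$, and their conditional variances sum to at most $V$, then $\Pr[\sum_id_i>x]\le\exp(-x^2/(2V+2ax/3))$ for $x>0$.
\end{itemize}

\subsection{Three Lemmas}

Call a set $I$ of $n\ge1$ pixels a \emph{$\beta$-core} if there are a set $E$ of frequencies, a vector $x$ supported on $I$ and a vector $y$ supported on $E$ such that
\[
\norm x^2,\norm y^2\le n/\beta,\qquad|Ux|\ge1\text{ on }E,\qquad|U^*y|\ge1\text{ on }I.
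\]
The point of the next bound is that it does not depend on $N$.

\begin{lemma}\label{lem:count}
For $\beta\le2^{-13}$, there are at most $\beta^{-Cn}$ $\beta$-cores of size $n$.
\end{lemma}

\begin{proof}
Put $w=n/\beta$. A core has $|I|,|E|\le w$. Also $E\ne\emptyset$, so $1\le\norm x_1/\sqrt N$, and hence $N\le n^2/\beta$. Let $p_i=2^{-i}\beta^3$, and let $i_*$ be the least even $i\ge0$ with $p_iN\le256w$. If $i_*=0$, the claim follows from $\binom Nn\le(eN/n)^n$. Otherwise $2^{i_*}\le N$, and $p_iN>128w$ for all $i<i_*$.

We describe one random experiment that outputs each core with probability at least $\beta^{Cn}$. Let $D_0$ be a uniform set of $\lfloor p_0N\rfloor$ pixels. Given $D_i$, let $Z$ be supported on $D_i$, with independent $\cN_c(0,p_i^{-1/3})$ scalar coordinates. Set $D_{i+1}=\{|UZ|>1/2\}$ for even $i$, and $D_{i+1}=\{|U^*Z|>1/2\}$ for odd $i$. Output a uniform $n$-subset of $D_{i_*}$, if one exists.

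Fix a core. Call $D_i$ \emph{good} if $|D_i|\le p_iN$ and $D_i$ contains $I$ (for even $i$) or $E$ (for odd $i$). The set $D_0$ is good with probability at least $(p_0/2)^n$.

Suppose that $D_i$ is good and $i<i_*$ is even. Each entry of $UZ$ has second moment at most $p_i^{2/3}$ and fourth moment at most $3p_i^{4/3}$. Consider the following set of vectors supported on $D_i$:
\[
\mathcal K=\Big\{z:\ |Uz|\le\tfrac14\text{ on }E,\quad\sum_\omega|(Uz)_\omega|^4\le6p_i^{4/3}N\Big\}.
\]
Markov's inequality and Gaussian correlation give
\[
\Pr[Z\in\mathcal K]\ge\tfrac12\big(1-16p_i^{2/3}\big)^w\ge\tfrac12\exp(-wp_i^{1/3}).
\]
The vector $x$ is supported on $D_i$, and $\mathcal K$ is symmetric. Shifting the Gaussian density and using $\cosh\ge1$, we get $\Pr[Z\in x+\mathcal K]\ge\exp(-\norm x^2p_i^{1/3})\Pr[Z\in\mathcal K]$. If $Z\in x+\mathcal K$, then $E\subseteq D_{i+1}$, and
\[
|D_{i+1}|\le\#\{|Ux|>\tfrac14\}+\#\{|U(Z-x)|>\tfrac14\}\le16w+1536p_i^{4/3}N\le p_{i+1}N.
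\]
So $D_{i+1}$ is good with probability at least $\frac12\exp(-2wp_i^{1/3})$. For odd $i$, exchange $(U,x,E)$ with $(U^*,y,I)$. The same bounds hold, because $U^*$ is a contraction and each $\phi_j(\omega)$ is a unit vector.

Since $2w\sum_ip_i^{1/3}\le10n$, the core is output with probability at least
\[
(\beta^3/2)^n\cdot2^{-i_*}e^{-10n}\cdot\big(\beta/(256e)\big)^n\ge\beta^{Cn},
\]
where we used $2^{i_*}\le n^2/\beta$. These probabilities sum to at most one.
\end{proof}

\begin{lemma}\label{lem:peel}
For $\beta\le1/64$ there is a map $L\mapsto\core_\beta(L)\subseteq L$ on sets of pixels with two properties. It takes at most $\beta^{-Cs}$ values on the sets of size $s$. Every $x$ supported on $L\setminus\core_\beta(L)$ with $\norm x_\infty\le1$ satisfies
\[
\norm{(Ux)\one_{|Ux|>\beta}}^2\le\beta^2|L|.
\]
\end{lemma}

\begin{proof}
Let $s=|L|$. Suppose that some $x$ with $\norm x_\infty\le1$, supported on $L'\subseteq L$, violates the inequality. Put $f=Ux$ and $E_0=\{|f|>\beta\}$. Choose $I\subseteq L'$ and $E\subseteq E_0$ to maximize
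\[
\re\ip{f\one_E}{U(x\one_I)}-\tfrac14\norm{f\one_E}^2-\tfrac14\beta^2|I|.
\]
The value at $(L',E_0)$ exceeds $\beta^2s/2$, and the value at $(I,E)$ is at most $\sqrt{s|I|}$. Thus $|I|\ge\beta^4s/4$. Deleting one element of $E$ or of $I$ cannot increase the value, so
\[
|U(x\one_I)|\ge\beta/4\text{ on }E,\qquad|U^*(f\one_E)|\ge\beta^2/4\text{ on }I.
\]
The vectors $4x\one_I/\beta$ and $4f\one_E/\beta^2$ have squared norm at most $64|I|/\beta^8$. Hence $I$ is a $\beta^9$-core.

Start from $L'=L$, and remove such cores until no violating $x$ remains. Let $\core_\beta(L)$ be their union. Their sizes form one of $2^s$ sequences with sum at most $s$. Lemma~\ref{lem:count} now gives the count.
\end{proof}

Let $X=(X_i)$ be finitely many bits on a probability space with measure $Q$. A \emph{protocol} is a bounded sequence of steps. Each step either reveals a finite-valued random variable (a \emph{message}), or reveals a bit $X_i$ that has not been queried before (a \emph{query}). The transcript so far determines which step comes next. The \emph{cost} is the expected sum of $\log(1/Q(\text{message}\mid\text{past}))$ over the messages.

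\begin{lemma}\label{lem:drift}
Suppose that the law of $X$ under $Q$ is at most $e^bP$, where $P$ is a product distribution. Then every protocol satisfies
\[
2\,\E_Q\sum_{\text{queried }i}\big(Q(X_i=1\mid\text{past})-P(X_i=1)\big)^2\le b+\text{cost}.
\]
\end{lemma}

\begin{proof}
Extend the protocol by querying all remaining bits. The transcript then determines $X$, so its probability is at most $e^bP(X)$. Factoring this probability over the steps gives
\[
\sum_{\text{queries}}\log\frac{Q(X_i\mid\text{past})}{P(X_i)}\le b+\sum_{\text{messages}}\log\frac1{Q(\text{message}\mid\text{past})}.
\]
Take expectations, and apply Pinsker's inequality to each query.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:regular}}

By Chernoff's bound, there are at most $2M$ samples except with probability $e^{-M/3}$. Fix a unit vector $u$, and let $Z_{t\omega}=|\sum_j\xi_{tj}u_j\phi_j(\omega)|$. Then $\norm{Au}^2=M^{-1}\sum\theta_{t\omega}Z_{t\omega}^2$.

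\paragraph{Property (R1).}
McDiarmid's inequality gives $\Pr[Z_{t\omega}>1+x]\le e^{-x^2/2}$. So every sampled pair has $Z_{t\omega}^2\le\sqrt M$, except with probability $Ce^{-c\sqrt M}$. Given the masks, the variables $\theta_{t\omega}\min(Z_{t\omega}^2/\sqrt M,1)$ are independent, and their sum has mean at most $\sqrt M$. The sum exceeds $3\sqrt M$ with probability at most $e^{-\sqrt M}$.

\paragraph{Property (R2) when $T\ge M$.}
We have $\E Z_{t\omega}^2=1$ and $\E Z_{t\omega}^4\le3$, so $\Pr[Z_{t\omega}\ge1/2]\ge3/16$. Each mask receives a sample with probability at least $M/(2T)$. Hence, independently over $t$, mask $t$ has a sample with $Z_{t\omega}\ge1/2$ with probability at least $3M/(32T)$. Chernoff's bound gives $\Pr[u\in\Bad(A)]\le e^{-cM}$. Integrate over $\rho$ and apply Markov's inequality, with $c_1\le c/2$.

\medskip
It remains to prove (R2) when $T\ge C_0\log(2R)$. Set $\beta=q^5$, and recall that $q=1/(RT)$. By taking $C_0$ large, we can make
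\begin{equation}\label{eq:small}
q,\qquad\frac{\log(1/\beta)}T,\qquad TRe^{-T}
\end{equation}
smaller than any prescribed constant. Let $P$ be the law of $(\xi,\theta)$, and let $b=\min\{\log N,c_1M\}$. We may assume that $\rho$ is supported on unit vectors.

Suppose, for a contradiction, that the event $\rho(\Bad(A))>e^{-c_1M}$ has probability more than $e^{-b}$. Draw $(\xi,\theta)$ conditioned on this event, and then draw $u$ from $\rho$ conditioned on $\Bad(A)$. The resulting law $Q$ satisfies
\begin{equation}\label{eq:Q}
Q_{\xi,\theta}\le e^bP,\qquad Q\le e^{2c_1M}P\otimes\rho,\qquad\norm{Au}<1/100\quad Q\text{-almost surely}.
\end{equation}
In Steps 1--4, all expectations and entropies $H$ are under $Q$.

\paragraph{Step 1: Splitting the vector.}
Let $K_m=2^{-m}$. For each $m\ge0$ with $K_m\ge\beta/\sqrt N$, define the \emph{layer} $L_m=\{j:K_m/2<|u_j|\le K_m\}$. Then $\sum_mK_m^2|L_m|\le4$. On $L_m$, round the real and imaginary parts of $u_j$ toward zero to multiples of $\beta K_m$. Set all other entries to zero. The result $\tilde u$ satisfies $\norm{u-\tilde u}\le4\beta$. Call layer $m$ \emph{heavy} if $K_m^2>1/(\beta N)$, and \emph{light} otherwise.

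Let $n_0$ be the largest $n\ge0$ with $K_n^2\ge1/(\beta\sqrt N)$, or $0$ if there is none. Then $K_{n_0}^2\le\min\{1,4/(\beta\sqrt N)\}$. Considering $\beta\le N^{-1/4}$ and $\beta>N^{-1/4}$ separately, we get $K_{n_0}^2b\le C\log(1/\beta)$.

We run a protocol for the mask signs in rounds $n=n_0,n_0+1,\dots$. Let $\cF_n$ be the transcript through round $n$; it is trivial for $n<n_0$. For each layer $m\le n$, put $\beta_{m,n}=4^{m-n}\beta$ and
\[
P_{m,n}=\begin{cases}\{j:Q(j\in L_m\mid\cF_{n-1})\ge\beta_{m,n}^2\}&\text{if layer $m$ is heavy},\\ \G&\text{if it is light}.\end{cases}
\]
Round $n$ first sends four messages for each layer $m\le n$: the size $|L_m|$, the set $\core_{\beta_{m,n}}(L_m)$, the set $L_m\cap P_{m,n}$, and the values of $\tilde u$ on these two sets. We say that the pixels in the two sets are \emph{announced}. The round then queries all $T$ signs of each newly announced pixel. The layers, $\tilde u$ and $\xi$ take finitely many values, so the positive conditional probabilities above are bounded below. Hence all pixels in all layers are announced by some deterministic round.

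We now bound the cost. Let $\ell_m=1+\E|L_m|+\beta N\one\{m\text{ light}\}$, so that $\sum_mK_m^2\ell_m\le7$. A subset $X$ of a known set $D$ has conditional entropy at most $\E|X|\log(1/p)+p\,\E|D|$ for $0<p<1$. This follows by comparison with the distribution $p^{|X|}/(1+p)^{|D|}$. We apply it to $L_m\cap P_{m,n}$ with $p=\beta_{m,n}^2$, for which $p\,\E|P_{m,n}|\le\ell_m$. The size $|L_m|$ has entropy at most $\ell_m$, Lemma~\ref{lem:peel} bounds the entropy of the core, and each value has at most $9/\beta^2$ possibilities. So the messages for $(m,n)$ cost at most $C\ell_m\log(1/\beta_{m,n})$.

Let $\kappa_n$ be the total cost through round $n$. Counting the queried signs gives $H(\cF_n)\le\kappa_n+T\sum_{m\le n}\ell_m$. Since $K_n^2=4^{m-n}K_m^2$, summing geometric series yields
\begin{equation}\label{eq:cost}
\sum_{n\ge n_0}K_n^2(b+\kappa_n)\le C\log(1/\beta),\qquad\sum_{n\ge n_0}K_n^2\big(b+H(\cF_n)\big)\le CT.
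\end{equation}

Let $z_{m,n}$ be the restriction of $\tilde u$ to the pixels of $L_m$ first announced in round $n$. Split $\tilde u=v+h$, where
\[
v=\sum_{n\ge n_0}z_{n,n},\qquad h=h_0+\sum_{n>n_0}\sum_{m<n}z_{m,n},\qquad h_0=\sum_{m<n_0}z_{m,n_0}.
\]
Every light layer belongs entirely to $v$.

\paragraph{Step 2: The masks spread $v$.}
Let $a_{tj}$ be the conditional mean of $\xi_{tj}$ just before it is queried. Define $Y_t=T^{-1/2}U(a_tv)$ and $X=Wv-Y$. Apply Lemma~\ref{lem:drift} to the protocol stopped after round $n$, for each $n$. Since $\norm{z_{n,n}}_\infty\le K_n$, we obtain from~\eqref{eq:cost}
\begin{equation}\label{eq:Y}
\E\norm Y^2=\frac1T\,\E\sum_{t,j}a_{tj}^2|v_j|^2\le\frac2T\sum_{n\ge n_0}K_n^2(b+\kappa_n)\le\frac{C\log(1/\beta)}T.
\end{equation}
The value $v_j$ is known before $\xi_{tj}$ is queried. So $\sqrt{TN}\,X_{t\omega}=\sum_j(\xi_{tj}-a_{tj})v_j\phi_j(\omega)$ is a martingale sum in the order of the queries. Its squared increments sum to at most $4$. Burkholder's inequality gives
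\begin{equation}\label{eq:X}
\E\Big[TN\sum_{t,\omega}|X_{t\omega}|^4\Big]\le C.
\end{equation}

\paragraph{Step 3: The spectrum of $h$ is revealed in small increments.}
We construct $\cF_n$-measurable vectors $f_n$, eventually equal to a vector $f$, such that $f_{n_0-1}=0$ and
\begin{equation}\label{eq:f}
\norm{f_n-f_{n-1}}_\infty\le8\beta K_n/\sqrt T,\qquad\E\norm{Wh-f}^2\le C\beta^2.
\end{equation}
Take $f_{n_0}=Wh_0$. This is zero if $n_0=0$. Otherwise $\norm{h_0}_1\le1/K_{n_0}$, so $\norm{Wh_0}_\infty\le1/(K_{n_0}\sqrt{TN})\le\beta K_{n_0}/\sqrt T$.

Now let $n>n_0$ and $m<n$. The support of $z_{m,n}$ was not announced in round $n-1$, so it avoids both $\core_{\beta_{m,n-1}}(L_m)$ and $P_{m,n-1}$. Write $Wz_{m,n}=g_{m,n}+r_{m,n}$, where $g_{m,n}$ keeps the entries of norm at most $\beta_{m,n-1}K_m/\sqrt T$. Both terms are $\cF_n$-measurable. Lemma~\ref{lem:peel}, applied to $\xi_tz_{m,n}/K_m$ for each $t$, gives
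\[
\norm{r_{m,n}}^2\le\beta_{m,n-1}^2K_m^2|L_m|.
\]
Define $f_n-f_{n-1}=\sum_{m<n}(g_{m,n}-\E[g_{m,n}\mid\cF_{n-2}])$. The first bound in~\eqref{eq:f} holds because $\sum_{m<n}\beta_{m,n-1}K_m\le4\beta K_n$. For the second bound, write
\[
Wh-f=\sum_{m,n}\big(r_{m,n}-\E[r_{m,n}\mid\cF_{n-2}]\big)+\sum_{m,n}\E[Wz_{m,n}\mid\cF_{n-2}].
\]
Consider the terms with a fixed lag $l=n-m\ge1$. For these, $\beta_{m,n-1}=\beta_l:=4^{1-l}\beta$.

In the first sum, terms whose indices $n$ have the same parity are orthogonal in $L^2(Q)$. So lag $l$ contributes at most $8\beta_l^2$ in mean square.

For the second sum, put $\pi_m(j)=Q(j\in L_m\mid\cF_{n-2})\one\{j\notin P_{m,n-1}\}\le\beta_l^2$. The set $P_{m,n-1}$ is $\cF_{n-2}$-measurable, so the $j$th entry of $\E[\xi_tz_{m,n}\mid\cF_{n-2}]$ has modulus at most $K_m\pi_m(j)$. As $U$ is an isometry, lag $l$ contributes in mean square at most
\[
\E\sum_j\Big(\sum_mK_m\pi_m(j)\Big)^2\le2\,\E\sum_{j,m}K_m\pi_m(j)\sum_{m'\ge m}K_{m'}\beta_l^2\le4\beta_l^2\sum_mK_m^2\,\E|L_m|\le16\beta_l^2.
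\]
The triangle inequality over $l$ completes the proof of~\eqref{eq:f}.

\paragraph{Step 4: The sampling error of $h$ is spread over the pixels.}
Let $\Delta=\theta/q-1$, and let $G\in\C^{T\times N}$ have rows $G_t=U^*(\Delta Wh)_t$. For every $x$,
\begin{equation}\label{eq:identity}
\ip{Ah}{Ax}=\ip hx+T^{-1/2}\sum_{t,j}\overline{G_{tj}}\,\xi_{tj}x_j.
\end{equation}
Let $G'$ be obtained by projecting each column of $G$ onto the ball of radius $100\sqrt{T/M}$. We claim that, in Frobenius norm,
\begin{equation}\label{eq:G}
\E\norm{G-G'}^2\le Cq+CTRe^{-T}.
\end{equation}

We run a second protocol, for the bits $\theta_i$ with $i=(t,\omega)$. Put $\lambda_n=\sqrt\beta K_n/\sqrt T$. Round $n$ sends all of round $n$ of the first protocol as a message. It then queries each new $i$ with $|f_n(i)|\ge\lambda_n$, and sets $\tilde f(i)=f_n(i)$. An index that is never queried has $f(i)=0$, and there we set $\tilde f(i)=0$. Conditioning reduces entropy, so the cost through round $n$ is at most $H(\cF_n)$. By~\eqref{eq:f}, an index queried in round $n$ satisfies
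\[
|\tilde f(i)|\le3\lambda_n,\qquad|f(i)-\tilde f(i)|\le8\sqrt\beta\,|\tilde f(i)|.
\]
Therefore $\E\norm{Wh-\tilde f}^2\le C\beta$.

Form $\hat f$ from $\tilde f$ in the order of the queries, replacing an entry by zero if keeping it would make $\sum_\omega|\hat f(t,\omega)|^2$ exceed $4/T$. A row $t$ that is changed has $\norm{\tilde f_t}>2/\sqrt T\ge2\norm{(Wh)_t}$. Hence $\norm{\hat f-\tilde f}\le2\norm{Wh-\tilde f}$, and $\E\norm{Wh-\hat f}^2\le C\beta$.

For queried $i$, let $a_i=Q(\theta_i=1\mid\text{past})-q$. Lemma~\ref{lem:drift} and~\eqref{eq:cost} give
\[
\E\sum_ia_i^2|\hat f(i)|^2\le\sum_{n\ge n_0}9\lambda_n^2\big(b+H(\cF_n)\big)\le C\beta.
\]
Let $d_i=(\theta_i-q-a_i)\one\{a_i\le q\}$ for queried $i$, and $d_i=0$ otherwise. These are martingale differences, bounded by $1$, with conditional variance at most $2q$. For queried $i$ they satisfy $|\theta_i-q-d_i|\le|a_i|/q$. Define $G^0_t=q^{-1}U^*(d\hat f)_t$. Since
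\[
\Delta Wh-q^{-1}d\hat f=\Delta(Wh-\hat f)+q^{-1}(\theta-q-d)\hat f,
\]
we have $\E\norm{G-G^0}^2\le C\beta/q^4=Cq$.

Fix a pixel $j$ and a unit vector $e\in\C^T$. Then $\re\ip e{G^0_{\cdot j}}$ is a martingale sum. Its increments are at most $3\sqrt\beta/(q\sqrt{TN})\le1/\sqrt{TM}$. Its conditional variances sum to at most $\frac{2q}{q^2N}\cdot\frac4T=\frac8M$. By Freedman's inequality, it exceeds $x\sqrt{T/M}$ with probability at most $e^{-xT}$ when $x\ge48$. A union bound over a $\frac12$-net of size $5^{2T}$ gives
\[
Q\big(\norm{G^0_{\cdot j}}>2x\sqrt{T/M}\big)\le e^{(4-x)T}\qquad(x\ge48).
\]
Integrating, $\E\sum_j(\norm{G^0_{\cdot j}}-100\sqrt{T/M})_+^2\le CTRe^{-T}$. This proves~\eqref{eq:G}.

\paragraph{Step 5: The contradiction.}
Apply Markov's inequality to~\eqref{eq:Y}, \eqref{eq:X} and~\eqref{eq:G}, and recall~\eqref{eq:small}. For a universal $C_2$ and large $C_0$, with $Q$-probability at least $1/2$,
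\begin{equation}\label{eq:good}
\norm Y\le0.01,\qquad\norm{G-G'}\le0.01,\qquad TN\sum_i|X_i|^4\le C_2.
\end{equation}

Let $\mathcal H$ be the union of the heavy layers, so that $|\mathcal H|\le4\beta N$. We consider two events under $P\otimes\rho$. To define $h$ and $G'$ there, keep the rules of the first protocol, and take $P_{m,n}=\emptyset$ for heavy layers on transcripts of $Q$-probability zero.

The split of layer $m$ is decided by round $m$, before any sign in a later layer is queried. Hence $h$ is supported on $\mathcal H$ and depends only on $u$ and the signs on $\mathcal H$. So $G'$ depends only on these and on $\theta$. Under $P\otimes\rho$ the other signs are independent of them, and Hoeffding's inequality shows that
\begin{equation}\label{eq:hoeff}
\Big|T^{-1/2}\sum_t\sum_{j\notin\mathcal H}\overline{G'_{tj}}\,\xi_{tj}u_j\Big|\le0.01
\end{equation}
except with probability $4e^{-cM}$. Indeed, the squared coefficients sum to at most $10^4/M$.

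Next let $\tau=4\sqrt{C_2/(TN)}$. We have $\norm{Au}^2\ge q^{-1}\sum_i\theta_i\min(|(Wu)_i|,\tau)^2$. Given $u$ and $\xi$, the terms are independent and at most $16C_2/M$. By Chernoff's bound, the implication
\begin{equation}\label{eq:chern}
\norm{\min(|Wu|,\tau)}\ge1/4\quad\Longrightarrow\quad\norm{Au}^2\ge1/32
\end{equation}
fails with probability at most $e^{-cM}$.

The constants $c$ in these two bounds do not depend on $c_1$. Choose $c_1\le c/3$, and then $C_0$ large. By~\eqref{eq:Q}, there is an outcome on which~\eqref{eq:good}, \eqref{eq:hoeff}, \eqref{eq:chern} and $\norm{Au}<0.01$ all hold. Fix it.

For $\norm x\le1$, the matrix $G-G'$ contributes at most $0.01$ to~\eqref{eq:identity}. The columns of $G'$ in $\mathcal H$ contribute at most $100\sqrt{T|\mathcal H|/M}\le200q^2\le0.01$. Taking $x=h$ gives $\norm{Ah}\le2$. Taking $x=u$, and recalling that we rounded toward zero, gives
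\[
\norm h^2\le\re\ip hu\le\norm{Ah}\norm{Au}+0.03\le0.05.
\]
Thus $\norm{Wu-X}\le4\beta+\norm h+\norm Y\le1/4$, and so $\norm X\ge3/4$. By~\eqref{eq:good}, we also have $\norm{X\one_{|X|>\tau}}\le1/4$. Therefore
\[
\norm{\min(|Wu|,\tau)}\ge\norm X-\norm{X\one_{|X|>\tau}}-\norm{Wu-X}\ge1/4.
\]
Now~\eqref{eq:chern} contradicts $\norm{Au}<0.01$. So (R2) fails with probability at most $e^{-b}+e^{-M/3}$. \qed

\section{Appendix: Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We need a form of the classical fact that the cutoff rate of a channel is at most its mutual information~\cite{gallager}.

\begin{lemma}\label{lem:collide}
If $v,v'\in\C^M$ are i.i.d.\ and $\E|v_i|^2=\lambda_i$, then $\E e^{-\norm{v-v'}^2}\ge\exp(-2\sum_i\sqrt{\lambda_i})$.
\end{lemma}

\begin{proof}
Let $p_v$ and $p$ be the densities of $\cN_c(v,I/4)$ and $\cN_c(0,\operatorname{diag}(\lambda_i+1/4))$. Then $\int\sqrt{p_vp_{v'}}=e^{-\norm{v-v'}^2}$. By Cauchy--Schwarz and Jensen's inequality,
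\[
\E e^{-\norm{v-v'}^2}=\int(\E\sqrt{p_v})^2\ge\Big(\E\int\sqrt{p_vp}\Big)^2\ge e^{-\E\,\mathrm{KL}(p_v\|p)}=\prod_i(1+4\lambda_i)^{-1}.
\]
Finally, $\log(1+x^2)\le x$ for $x\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Rescale so that $\sigma=1$, the noise entries have variance one, and $(Au)_i=\sum_j\xi_{t_i}(j)\chi_i(j)u_j$.

For a symmetric random vector $u$, let $\nu$ give mass $e^{-k}$ to $0$ and the remaining mass to the law of $u$ conditioned on $\norm u\ge B$. The likelihood ratio of $u$ against $0$ is $\exp(-\norm{Au}^2+2\re\ip y{Au})$. By symmetry and $\cosh\ge1$, the posterior odds against $0$ are at least $(e^k-1)Z$ for every $y$, where
\[
Z=\E\big[\one\{\norm u\ge B\}e^{-\norm{Au}^2}\big].
\]
We will have $k\ge60$, so it suffices to construct $u$ with $Z\ge e^{-k/4}$ for every allowed design.

\emph{Parameters.} Let $\zeta=1/(40B^2)$, and fix an integer $r$ with $0.91^r\le\zeta$. Partition the unit disc into $D$ cells of diameter at most $\zeta$. Set
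\[
c_B^{-1}=60\big(\log(6\cdot4^r)+2^r\log D\big).
\]
Put $\Lambda=\log(N/k)$, $m=\min\{k,\Lambda\}$ and $p=D^{-2^rT}$. If no $T$ is allowed, there is nothing to prove. Otherwise $m\ge60$ and $6\cdot4^r/p\le e^{m/60}$. Let $n=\lceil k/\Lambda\rceil$, so that $n\le2k/m\le k$.

\emph{The prior.} Independently, choose uniform $h_1,\dots,h_r,j_1,\dots,j_{2n}\in\G$, uniform phases $\psi_1,\dots,\psi_r$ and uniform signs $s_1,\dots,s_{2n}$. For $e\in\{0,1\}^r$, write $e\cdot h=\sum_ae_ah_a$ and $\psi^e=\prod_a\psi_a^{e_a}$. Call $\{j+e\cdot h\}_e$ the \emph{cube} at $j$. Define
\[
u=\frac B{\sqrt{n2^r}}\sum_{l=1}^{2n}s_l\sum_{e\in\{0,1\}^r}\psi^e\,\one_{\{j_l+e\cdot h\}}.
\]
The law of $u$ is symmetric and does not depend on the design.

\emph{Monochromatic cubes.} Color each pixel by the cells that contain its $T$ mask values. Some color has density at least $D^{-T}$. By Cauchy--Schwarz, the probability that a random cube lies in this color class is at least the square of the same probability in one dimension less. This is the cube argument of~\cite{szem}. Hence the set $X_h$ of pixels whose cube is monochromatic has $\E|X_h|\ge pN$.

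The sums $e\cdot h$ are distinct except with probability $4^r/N\le p/3$. So, with probability at least $p/3$, they are distinct and $|X_h|\ge pN/3$. The event that this holds and all $j_l\in X_h$ has probability at least $(p/3)^{2n+1}\ge e^{-k/10}$. From now on, condition on this event and on $h$. The $j_l$ are then independent and uniform in $X_h$.

\emph{The measurements can be small.} Write $u=v-v'$, where $v$ consists of the first $n$ cubes. Given $\psi$, the vectors $v,v'$ are i.i.d., and
\[
\lambda_i(\psi):=\E\big[|(Av)_i|^2\mid\psi\big]=B^2\,\E_{j\in X_h}\Big|2^{-r/2}\sum_e\psi^e\xi_{t_i}(j+e\cdot h)\chi_i(e\cdot h)\Big|^2.
\]
The expression inside the modulus equals $\xi_{t_i}(j)\prod_a\frac{1+\psi_a\chi_i(h_a)}{\sqrt2}$ plus an error. The error has mean square at most $\zeta^2$ over $\psi$, because the cube is monochromatic and the $\psi^e$ are orthonormal. The factors of the product are independent, with mean modulus $2\sqrt2/\pi<0.91$. Thus $\E_\psi\sqrt{\lambda_i}\le2B\zeta$. Lemma~\ref{lem:collide} and Jensen's inequality give
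\[
\E e^{-\norm{Au}^2}\ge e^{-4MB\zeta}\ge e^{-k/10}.
\]

\emph{The signal is large.} Call a cube \emph{stale} if it meets an earlier cube. Given the earlier cubes, this has probability at most $2n4^r/|X_h|\le e^{-3\Lambda/4}$. So the probability of having at least $n/2$ stale cubes is at most $4^ne^{-3\Lambda n/8}\le e^{-k/4}$. Otherwise there are at least $3n/2$ cubes that are not stale, and these are pairwise disjoint. At least $n2^r$ pixels then lie in exactly one cube, so $\norm u\ge B$.

Removing the conditioning, $Z\ge e^{-k/10}(e^{-k/10}-e^{-k/4})\ge e^{-k/4}$.
\end{proof}

The same odds bound shows that $\Omega(k)$ samples are necessary. Let $u$ have independent uniform entries $\pm B/\sqrt N$. Jensen's inequality gives $Z\ge e^{-MB^2}$ for any number of masks. So for $k\ge60$, the conclusion of Theorem~\ref{thm:lower} holds with this prior whenever $M\le k/(4B^2)$.

\end{document}
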